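# Diversity Decay Beyond Scalar Rewards: A Rank-$d$ Objective Keeps at Most $d$ Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A softmax policy trained only for correctness concentrates on one correct trace. The Diversity Decay Theorem of Ruiz Luyten and van der Schaar (2026) proves this for STaR and mean-field GRPO, and motivates adding a kernel that relates correct traces to one another. We show that, in the same model, winner-take-all selection persists for relational objectives, with optimal mixtures competing in place of single traces. First, from almost every initialization, any training signal of rank $d$ leaves mass $O(\mathrm{error}^{N/(N+d)})$ outside $d$ correct traces, where $N$ counts the incorrect traces. Second, for a kernel objective we identify the limit from every initialization through an explicit linear program, and we prove that minibatch training converges almost surely to a vertex of the optimal set. Third, with a small entropy or KL weight $A$, the collapse lasts for a time of order at least $(A\log(1/A))^{-(1+N/d)}$. The number of survivors, the exponent, and this time scale are all optimal.

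## 1 INTRODUCTION

**Correctness rewards select one solution among many.** A verifier gives all correct traces the same score, but gradient training favors those that are sampled most often. Ruiz Luyten and van der Schaar (2026), cited below as RS, make this precise for a policy with one logit per trace. Their Diversity Decay Theorem shows that STaR (Zelikman et al., 2022) and mean-field GRPO (Shao et al., 2024) fixate on the initially likeliest correct trace. Their remedy, Distributional Creative Reasoning (DCR), adds a similarity penalty and an entropy bonus.

**The remedy was analyzed under different dynamics.** RS prove collapse for ordinary gradient ascent on the logits. They prove that DCR converges to a diverse policy for the Shahshahani, or natural-gradient, flow. Under that flow, a plain correctness reward already preserves all ratios between correct traces. This leaves open what the kernel achieves under the dynamics that cause collapse.

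**Our question.**

> *When the objective does reward diversity, which correct traces does ordinary gradient training keep, and how many?*

**Our answer.** A kernel objective can have a whole polytope of optimal policies. Assign to each optimal policy $q$ its *harmonic mass* under the current policy $p$,

$$h_q(p)=\Big(\sum_i q_i/p_i\Big)^{-1}.$$

Harmonic masses obey exactly the amplification law that RS found for individual probabilities. One vertex of the polytope therefore wins. The rank of the objective bounds the number of traces in that vertex, and scalar rewards are the case of rank one.

**Contributions.**

1. **Decay at every rank.** We bound the mass outside $d$ correct traces at all times, for every signal of rank $d$. The signal may be adaptive and need not be a gradient.
2. **The exact limit.** For a kernel objective, training selects an optimal policy that minimizes $\sum_i q_i/p_i(0)$. We also determine how ties are resolved.
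3. **Finite batches.** The sampled algorithm converges almost surely to a vertex, from every initialization and for every batch size of at least two.
4. **A sharp time scale for entropy.** Weak regularization reverses the collapse only after a time whose exponent grows with the number of incorrect traces.

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the main theorem. Section 5 treats regularization and sharpness, and Section 6 discusses consequences and limitations. Appendices A–D contain the proofs.

## 2 RELATED WORK

**Collapse under scalar rewards.** The closest result is Theorem 4.1 of RS, with their Corollaries B.1 and B.2. Sinha et al. (2026), Barzdukas et al. (2026), and d'Aliberti et al. (2026) give related amplification or winner-take-all results for softmax policies. Lochab et al. (2026) derive a positive expected drift of pairwise log-ratios under sampling. Huang et al. (2026) obtain high-probability concentration on one strategy under scale-separation assumptions. These collapse results concern rewards that score each outcome separately.

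**Theoretical tools.** Agarwal et al. (2021) and Mei et al. (2020) prove convergence of softmax policy gradient for fixed rewards. We use the conserved sum of logits and the gradient-domination argument familiar from that work. Varre et al. (2026) prove a one-hot limit for a jointly trained value–softmax model whose loss gradient keeps a fixed direction. Their potential uses the coordinates $e^{-\theta_i}$, as we do.

The idea of confining a transformed iterate to an affine subspace comes from the implicit bias of mirror descent (Gunasekar et al., 2018). In diagonal networks it gives sparse solutions as the initialization shrinks (Woodworth et al., 2020). Central paths and their convergence to analytic centers are classical (Bayer and Lagarias, 1989; Adler and Monteiro, 1991). Our exclusion of stochastic ties adapts the escape argument of Pemantle (1990).

**Where this paper differs.** We treat objectives that explicitly reward diversity, for which collapse to a single trace is in general false. We determine what survives and give matching bounds. To our knowledge, neither the rank bound nor the selection rule has appeared before.

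## 3 RELATIONAL TRAINING SIGNALS

### 3.1 The Model

The traces split into $M$ correct traces $\mathcal C$ and $N\ge1$ incorrect traces $\mathcal I$. Put $S=M+N$, let $U$ be the indicator vector of $\mathcal C$, and let $\rho(p)=\langle U,p\rangle$ be the accuracy. The policy is $p=\operatorname{softmax}(\theta)$. It starts at a full-support distribution $p^0$, with $\theta(0)=\log p^0$.

A continuous *signal* $g(t)\in\mathbb R^S$ drives the logit flow

$$\dot\theta_i=p_i\big(g_i-\langle p,g\rangle\big).\tag{1}$$

Gradient ascent on an objective $F(p)$ has $g=\nabla F(p)$. STaR has $g=U/\rho$. Mean-field GRPO has $g=\chi(\rho)U$ for a continuous positive function $\chi$ on $[0,1]$ (RS, Propositions B.1 and B.2).

### 3.2 The Rank of a Signal

Let $V\subseteq\mathbb R^S$ be a subspace containing $\mathbf 1$ and every $g(t)$. Its *rank* is

$$d:=\dim\{v|_{\mathcal C}:v\in V\}.$$

We assume $d<M$. STaR and GRPO have $d=1$. A smooth function of the accuracy and $k$ other linear statistics of $p$ has $d\le k+1$.

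Our main example is the DCR objective without its entropy and KL terms,

$$F(p)=\rho(p)-p^\top Kp.\tag{2}$$

The penalty weight is absorbed into $K$. Throughout, $K$ satisfies the design rules of RS (Section 6.3): it is symmetric positive semidefinite, its rows and columns on $\mathcal I$ vanish, and

$$m:=1-2\max_{i,j}|K_{ij}|>0.$$

For (2) we take $V=\operatorname{span}\{\mathbf 1,U\}+\operatorname{range}K$, so that $d\le1+\operatorname{rank}K$.

### 3.3 A Log-Ratio Law for Mixtures

Define

$$w_i=e^{-\theta_i},\qquad \mu=\Big(\sum_je^{\theta_j}\Big)^{-1},\qquad w^0_i=1/p_i^0,\qquad \Lambda=\prod_iw_i^0 .$$

For a distribution $q$, put $W_q=\langle q,w\rangle$. Then $p_iw_i=\mu$ and $h_q=\mu/W_q$.

**Proposition 3.1 (Conservation and amplification).** *Along (1),*

$$\dot w=-\mu\big(g-\langle p,g\rangle\mathbf 1\big),\qquad w-w^0\in V,\qquad \prod_iw_i=\Lambda.\tag{3}$$

*If $q,q'$ are distributions with $q-q'\in V^\perp$, then $W_q-W_{q'}$ is constant and*

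$$\frac{d}{dt}\log\frac{h_q}{h_{q'}}=b\,(h_q-h_{q'}),\qquad b:=\langle q-p,g\rangle=\langle q'-p,g\rangle.\tag{4}$$

For point masses on correct traces, (4) gives the unregularized STaR and GRPO laws of RS, their equations (5) and (6). If $g$ is the gradient of a concave objective that $q$ maximizes, then $b\ge0$. The larger harmonic mass is then amplified.

## 4 COLLAPSE UNDER RELATIONAL OBJECTIVES

### 4.1 How Is Collapse Measured?

Let $R_d(p)$ be the total mass of the correct traces other than the $d$ likeliest ones.

A *dependency* is a nonzero vector of $V^\perp$ supported on $\mathcal C$. A *circuit* is a dependency with minimal support. Its support determines it up to scale, so the following minimum is over a finite set:

$$\gamma:=\min_{v\text{ circuit}}\frac{|\langle v,w^0\rangle|}{\|v\|_1}.$$

Call $p^0$ *generic* if $\gamma>0$. Almost every $p^0$ is generic, because each function $\sum_iv_i/p_i$ is analytic and not identically zero on the open simplex. For scalar rewards, genericity means that the correct traces have distinct initial probabilities.

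### 4.2 Deterministic Selection

Let $\mathcal O$ be the set of maximizers of (2) on the simplex. It is a polytope, and each vertex is supported on at most $d$ traces, all correct (Lemma B.1). Consider the linear program

$$\mathcal O^\star:=\operatorname*{argmin}_{q\in\mathcal O}\ \sum_i\frac{q_i}{p^0_i}.\tag{5}$$

The cost is the expected number of draws from the initial policy needed to see a target trace chosen from $q$.

Let $T$ be the union of the supports of the points of $\mathcal O^\star$. The *analytic center* of $\mathcal O^\star$ is the unique maximizer of $\sum_{i\in T}\log q_i$ on $\mathcal O^\star$.

### 4.3 Sampled Gradients

RS propose estimating the kernel gradient from all pairs in a batch. At step $n$, draw $B\ge2$ independent traces $Y_1,\dots,Y_B$ from $p^n$ and set

$$\theta^{n+1}=\theta^n+\eta_nG_n,\qquad G_n=\frac1{B(B-1)}\sum_{j\ne l}\big(U_{Y_j}-2K_{Y_jY_l}\big)\big(e_{Y_j}-p^n\big).\tag{6}$$

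The steps $\eta_n\in(0,1]$ are deterministic, with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

### 4.4 Synthesis: The Relational Diversity Decay Theorem

**Theorem 4.1 (Relational Diversity Decay).**

(i) ***Arbitrary signals.*** *For every signal with values in a space $V$ of rank $d$, every generic $p^0$, and all $t\ge0$,*

$$R_d(p(t))\le(M-d)\Big(\frac{\Lambda}{\gamma^S}\Big)^{\frac1{N+d}}\Big(\frac{1-\rho(p(t))}{N}\Big)^{\frac N{N+d}}.$$

(ii) ***Exact kernel gradients.*** *From every $p^0$, the logit flow of (2) converges to the analytic center of $\mathcal O^\star$. If $p^0$ is generic, then $\mathcal O^\star$ is a single vertex $q^\star$ of $\mathcal O$, and $R_d(p(t))=O(t^{-N/(N+d)})$.*

(iii) ***Sampled kernel gradients.*** *From every $p^0$, the iterates (6) converge almost surely to a vertex of $\mathcal O$. In particular, at most $d$ traces survive. If $p^0$ is generic, the limit is $q^\star$ with probability at least $1-C\sum_n\eta_n^2$, where $C$ does not depend on the steps.*

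**Interpretation.** For $K=0$, the polytope $\mathcal O$ is the simplex on $\mathcal C$, and (5) selects the initially likeliest correct trace. STaR and GRPO follow this flow at speeds bounded above and below. Parts (i) and (ii) of the theorem of RS are thus the case $d=1$.

For a general kernel, training reaches the optimal value of the objective while using only an extreme point of the optimal set. The relations $w-w^0\in V$ and $p_iw_i=\mu$ explain why. They are the central-path equations of a linear program with cost $w^0$ and barrier weight $\mu$. Since $\mu^S=\Lambda\prod_ip_i$, suppressing incorrect traces drives the barrier weight to zero.

## 5 THE EFFECT OF ENTROPY AND KL

### 5.1 Collapse Precedes the Diverse Equilibrium

The full DCR objective is

$$F_A(p)=F(p)+\alpha H[p]-\beta_{\rm KL}\,\mathrm{KL}(p\|p_{\rm base}),\qquad A:=\alpha+\beta_{\rm KL}>0.$$

Here $H$ is Shannon entropy, $\alpha,\beta_{\rm KL}\ge0$, and $p_{\rm base}$ has full support. Its unique maximizer has full support (RS, Theorem 3.1). Put

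$$T_A:=\big(A\log(1/A)\big)^{-(1+N/d)}.$$

**Theorem 5.1 (Collapse under weak regularization).** *Fix $K$, $p_{\rm base}$, and a generic $p^0$. There are $c,C>0$ such that, for all sufficiently small $A$, the logit flow of $F_A$ satisfies*

$$R_d(p(t))+1-\rho(p(t))\le C(1+t)^{-N/(dS)}\qquad\text{for }0\le t\le cT_A.$$

*On this interval, the bound of Theorem 4.1(i) also holds with $\gamma/2$ in place of $\gamma$. Both statements remain true, with $d$ and $\gamma$ unchanged, if training uses any symmetric kernel $K'$ with $\max_{i,j}|K'_{ij}-K_{ij}|\le A$.*

The policy therefore concentrates on $d$ traces within a time independent of $A$ and stays concentrated until $cT_A$. The last sentence of the theorem covers full-rank kernels that are close to low rank.

### 5.2 Block Kernels Attain the Bounds

Partition $\mathcal C$ into $d$ nonempty strategies. Let $K_{ij}=\kappa\in(0,1/2)$ when $i$ and $j$ share a strategy, and $K_{ij}=0$ otherwise. The resulting space $V$ has rank $d$. Call the initially likeliest trace of a strategy its *leader*.

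**Theorem 5.2 (Sharpness).** *Take this kernel and any generic $p^0$.*

(i) *The logit flow of $F$ converges to the uniform distribution on the $d$ leaders, and $R_d=\Theta\big((1-\rho)^{N/(N+d)}\big)$ as $t\to\infty$.*

(ii) *Let $\beta_{\rm KL}=0$. There are $c,c',C>0$ such that, for all sufficiently small $A$, the logit flow of $F_A$ has $R_d(p(t))\ge c'$ at some $t\in[cT_A,CT_A]$.*

**Takeaway.** Under the Shahshahani flow, log-ratios within a strategy decay as $e^{-At}$ (RS, Theorem C.8). Under the logit flow with small $A$, each strategy first shrinks to its leader, and its other traces return on the time scale $T_A$.

## 6 CONCLUDING INSIGHTS

A kernel raises the number of traces that can survive from one to $d$. Table 1 summarizes the regimes.

| Objective | Dynamics | Outcome inside the correct set |
|---|---|---|
| Scalar reward | Logit flow | One trace (RS) |
| Kernel, signal rank $d$ | Logit flow or minibatch ascent | One vertex, at most $d$ traces |
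| Same, with small $A$ | Logit flow | Concentration on $d$ traces until $cT_A$ |
| Block kernel with entropy | Shahshahani flow | Traces of a strategy equalize in time $1/A$ (RS) |

Table 1: **What survives training**, for generic initialization.

This has a consequence for kernel design. A Gram or shifted-cosine kernel on $k$-dimensional embeddings has $d\le k+1$, as does an approximation with $k$ random features. If a problem has more than $d$ strategies, unregularized logit training loses entire strategies.

**Scope and limitations.** Like the theorem it extends, our analysis uses one logit per trace. It does not cover shared or token-level parameters, and it does not extend the DPO part of that theorem. The sampled result requires square-summable steps. The constants depend on $S$ and $p^0$ and can be very large, and Section 5 concerns small $A$ for a fixed instance. We claim no collapse for kernels that are far from every kernel with $d<M$.

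# Supplementary Materials

Positive constants $c,C$ may change between lines. They may depend on the instance and on $p^0$, but not on time, $A$, or the step sizes. We write $x\asymp y$ for $cy\le x\le Cy$.

## A CONSERVATION LAWS AND THE RANK BOUND

**Proof of Proposition 3.1.** We have $\dot w_i=-w_i\dot\theta_i=-\mu(g_i-\langle p,g\rangle)$, so $\dot w\in V$. Also $\sum_i\dot\theta_i=0$, so the product of the $w_i$ is constant. This proves (3).

If $q-q'\in V^\perp$, then $\dot W_q=\dot W_{q'}=-\mu b$. Hence $\frac d{dt}\log W_q=-bh_q$, and likewise for $q'$. Since $h_q/h_{q'}=W_{q'}/W_q$, equation (4) follows. □

The identities $p_iw_i=\mu$ and $\prod_iw_i=\Lambda$ imply

$$\mu^S=\Lambda\prod_ip_i,\qquad \mu\le\min_iw_i\le\Lambda^{1/S},\qquad S\mu\ge\min_iw_i\ge\Lambda\big(\max_iw_i\big)^{1-S}.\tag{7}$$

**Lemma A.1 (Few coordinates can be small).** *Suppose that $\prod_iw_i=\Lambda$ and that $|\langle v,w\rangle|\ge\gamma'\|v\|_1$ for every circuit $v$, where $\gamma'>0$. Then*

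$$R_d(p)\le(M-d)\frac{\mu}{\gamma'},\qquad \mu^d(\gamma')^{M-d}\prod_{i\in\mathcal I}w_i\le\Lambda,\tag{8}$$

*and the bound of Theorem 4.1(i) holds with $\gamma'$ in place of $\gamma$.*

*Proof.* The restriction of $V$ to any $d+1$ correct traces has dimension at most $d$. These traces therefore support a dependency, and hence a circuit $v$. If all of them had $w_i<\gamma'$, then $|\langle v,w\rangle|<\gamma'\|v\|_1$, a contradiction.

So the $M-d$ least likely correct traces have $w_i\ge\gamma'$, and the other $d$ have $w_i\ge\mu$. This gives (8).

By the arithmetic–geometric mean inequality,

$$\prod_{i\in\mathcal I}w_i=\frac{\mu^N}{\prod_{i\in\mathcal I}p_i}\ge\Big(\frac{N\mu}{1-\rho}\Big)^N.$$

The second bound in (8) now yields $(\mu/\gamma')^{N+d}\le\Lambda(\gamma')^{-S}((1-\rho)/N)^N$. Substitute this into the first. □

**Proof of Theorem 4.1(i).** By (3), $\langle v,w(t)\rangle=\langle v,w^0\rangle$ for every circuit. Apply Lemma A.1 with $\gamma'=\gamma$. □

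## B SELECTION OF THE LIMIT

Write $\delta(p)=\max F-F(p)$. The gradient $\nabla F=U-2Kp$ has entries in $[m,2]$ on $\mathcal C$ and vanishes on $\mathcal I$.

**Lemma B.1 (The optimal polytope).** *The following hold.*

(a) *For every distribution $p$, $m(1-\rho(p))\le\delta(p)$.*

(b) *For any $q\in\mathcal O$, the set $\mathcal O$ is the intersection of the simplex with $q+V^\perp$.*

(c) *Each vertex of $\mathcal O$ is supported on at most $d$ correct traces. The support of one vertex never contains that of another.*

*Proof.* (a) By first-order optimality, $q\in\mathcal O$ is supported where $\nabla F(q)$ is largest. That largest value is at least $m$. Concavity gives

$$\delta(p)\ge\langle\nabla F(q),q-p\rangle=\sum_ip_i\big(\max_j\partial_jF(q)-\partial_iF(q)\big)\ge m(1-\rho(p)).$$

(b) Let $v$ be the difference of two maximizers. By (a), $v$ is orthogonal to $U$ as well as to $\mathbf 1$. Since $F$ is constant on the segment between them, $v^\top Kv=0$, so $Kv=0$. Thus $v\in V^\perp$. Conversely, translation by $V^\perp$ leaves $F$ unchanged.

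(c) If a dependency $v$ is supported inside the support of $q\in\mathcal O$, then $q\pm\epsilon v\in\mathcal O$ for small $\epsilon$, so $q$ is not a vertex. Such a $v$ exists if $q$ has more than $d$ atoms. It also exists if another $q'\in\mathcal O$ is supported inside the support of $q$, namely $v=q-q'$. □

Let $\mathcal E$ be the vertex set of $\mathcal O$.

**Lemma B.2 (Harmonic masses locate the limit).** *Let $p^n$ have full support, with $\delta(p^n)\to0$. Then $\liminf_n\max_{q\in\mathcal E}h_q(p^n)>0$. If $\mathcal E'\subseteq\mathcal E$ and $h_q(p^n)\to0$ for all $q\in\mathcal E\setminus\mathcal E'$, then every accumulation point of $p^n$ lies in the convex hull of $\mathcal E'$.*

*Proof.* Every subsequence has a further subsequence converging to some $\bar p=\sum_{q\in\mathcal E}\lambda_qq\in\mathcal O$. If $\lambda_q>0$, then $\bar p$ is positive on the support of $q$. So $h_q$ has a positive limit along that subsequence. Both claims follow. □

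**Proof of Theorem 4.1(ii).**

*Step 1: the barrier weight vanishes.* The gap is nonincreasing, since $\dot\delta=-\|\dot\theta\|_2^2$. For $q\in\mathcal O$, concavity gives $b\ge\delta$, so $\dot W_q\le-\mu\delta$.

Suppose that $\lim\delta>0$. Since $W_q>0$, we get $\int_0^\infty\mu\,dt<\infty$. Then $w$ is bounded by (3), so $\mu$ is bounded below by (7), a contradiction. Hence $\delta\to0$. Lemma B.1(a) gives $\rho\to1$, and (7) gives $\mu\to0$.

*Step 2: the cheapest vertices win.* Let $\mathcal E^\star=\mathcal E\cap\mathcal O^\star$, whose convex hull is $\mathcal O^\star$. For $q\in\mathcal E^\star$ and $q'\in\mathcal E$,

$$W_{q'}-W_q=\langle q'-q,w^0\rangle\ge0$$

at all times. Thus each $q\in\mathcal E^\star$ always has the largest harmonic mass among the vertices. Lemma B.2 gives $\inf_th_q>0$.

For $q'\notin\mathcal E^\star$, we have $h_{q'}\le\mu/\langle q'-q,w^0\rangle\to0$. By Lemma B.2, every accumulation point $\bar p$ lies in $\mathcal O^\star$.

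*Step 3: the limit is the analytic center.* Since $p_i\ge q_ih_q$, Step 2 shows that $\bar p$ is positive on $T$. For every $q\in\mathcal O^\star$,

$$\sum_{i\in T}\frac{q_i-\bar p_i}{p_i(t)}=\frac{\langle q-\bar p,w^0\rangle}{\mu(t)}=0.$$

Passing to the limit gives $\sum_{i\in T}(q_i-\bar p_i)/\bar p_i=0$. This is the first-order condition for the strictly concave function $\sum_{i\in T}\log q_i$ on $\mathcal O^\star$. So $\bar p$ is the analytic center, and $p(t)$ converges to it.

*Step 4: generic initialization.* If $\mathcal O^\star$ has two points, then $T$ supports a circuit $v$. For small $\epsilon$, both $\bar p\pm\epsilon v$ lie in $\mathcal O$. Optimality in (5) then forces $\langle v,w^0\rangle=0$. Hence, for generic $p^0$, the set $\mathcal O^\star$ is one vertex $q^\star$.

Finally,

$$\delta\le b=\sum_i\frac{q_i^\star}{p_i}\dot\theta_i\le\frac{\|\dot\theta\|_2}{h_{q^\star}}.$$

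So $\dot\delta\le-c\delta^2$, and $1-\rho\le\delta/m=O(1/t)$. Part (i) gives the rate for $R_d$. □

## C SELECTION UNDER SAMPLED GRADIENTS

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the history before batch $n$. We use two standard facts.

- **Robbins and Siegmund (1971).** Suppose that nonnegative adapted sequences satisfy $\mathbb E_nZ_{n+1}\le Z_n+x_n-y_n$. Then, almost surely on $\{\sum x_n<\infty\}$, $Z_n$ has a finite limit and $\sum y_n<\infty$.
- **One-sided maximal inequality.** Let $Z_n$ be a martingale with $Z_0=0$ and $\sup_n\mathbb EZ_n^2\le v$. For $x>0$, Doob's inequality applied to $(Z_n-v/x)^2$ gives

$$\mathbb P\big(\inf_nZ_n<-x\big)\le\frac v{v+x^2}.\tag{9}$$

**Proof of Theorem 4.1(iii).** Put $g=\nabla F(p^n)$. The weights in (6) lie in $[0,2]$, so

$$\mathbb E_nG_{n,i}=p_i^n\big(g_i-\langle p^n,g\rangle\big),\qquad |G_{n,i}|\le2,\qquad \mathbb E_nG_{n,i}^2\le2\,\mathbb E_n|G_{n,i}|\le8p_i^n.$$

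The coordinates of $G_n$ sum to zero. Therefore $\prod_iw_i^n=\Lambda$, and (7) remains valid.

*Step 1: the barrier weight vanishes.* The map $\theta\mapsto F(\operatorname{softmax}\theta)$ has a bounded Hessian, and $G_n$ is an unbiased estimate of its gradient. Hence $\mathbb E_n\delta_{n+1}\le\delta_n+C\eta_n^2$, and $\delta_n$ converges almost surely.

Expanding $w_i^{n+1}=w_i^ne^{-\eta_nG_{n,i}}$ and using $p_iw_i=\mu$ gives

$$\mathbb E_nw_i^{n+1}\le w_i^n-\eta_n\mu_n\big(g_i-\langle p^n,g\rangle\big)+C\eta_n^2\mu_n.\tag{10}$$

Average (10) against $q\in\mathcal O$. Since $\mu_n$ is bounded and $b_n:=\langle q-p^n,g\rangle\ge\delta_n$, Robbins–Siegmund gives $\sum\eta_n\mu_n\delta_n<\infty$.

On the event $\{\lim\delta_n>0\}$, it follows that $\sum\eta_n\mu_n<\infty$. Applying Robbins–Siegmund to each coordinate of (10) shows that $w^n$ is bounded on this event. Then $\mu_n$ is bounded below by (7), which contradicts $\sum\eta_n=\infty$. Thus $\delta_n\to0$ almost surely, and $\mu_n\to0$ as before.

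*Step 2: one vertex wins unless there is a tie.* For $q\in\mathcal E$, the function $\log W_q$ of $\theta$ has a bounded Hessian. Its gradient is $-\xi^q$, where $\xi_i^q=h_qq_i/p_i$ is a probability vector. Since $\mathbb E_n\langle\xi^q,G_n\rangle=b_nh_q$,

$$\log W_q^{n+1}-\log W_q^n=-\eta_n\langle\xi^q,G_n\rangle+O(\eta_n^2)=-\eta_nb_nh_q+\zeta_n^q+O(\eta_n^2).\tag{11}$$

Here $\zeta_n^q$ is a martingale difference bounded by $C\eta_n$, and the remainder has a deterministic bound. The last two terms therefore form an almost surely convergent series.

For distinct vertices $q,q'$, put $X_n=\log(h_q/h_{q'})$, evaluated at $p^n$. The number $b_n\ge0$ is the same for all vertices. With $\zeta_n=\zeta_n^{q'}-\zeta_n^q$,

$$X_{n+1}-X_n=\eta_nb_n(h_q-h_{q'})+\zeta_n+O(\eta_n^2).\tag{12}$$

The drift in (12) is nonnegative when $X_n\ge0$ and nonpositive when $X_n\le0$.

Suppose that $\limsup X_n>x>0$. Choose $n$ with $X_n>x$ such that all partial sums of the last two terms of (12), starting at $n$, have absolute value below $x$. By induction, $X_j>0$ for all $j\ge n$. All later drifts are then nonnegative, so $X_j$ has a limit in $(0,\infty]$. The case $\liminf X_n<0$ is symmetric. Thus $X_n$ has a limit in $[-\infty,\infty]$ for every pair of vertices.

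Choose a vertex $q$ that has the largest harmonic mass infinitely often. Then $\lim X_n\ge0$ for every $q'$, and Lemma B.2 gives $\liminf h_q>0$. Hence $W_q=\mu/h_q\to0$, and (11) forces $\sum\eta_nb_nh_q=\infty$.

The drift in (12) equals $\eta_nb_nh_q(1-e^{-X_n})$. If $\lim X_n>0$, this drift is not summable, so $X_n\to\infty$ and $h_{q'}\to0$. By Lemma B.2, $p^n\to q$ unless $X_n\to0$ for some $q'\ne q$.

*Step 3: ties have probability zero.* Fix distinct vertices $q,q'$ and a rational $u>0$. By a countable union, it suffices to show that the event $\{X_n\to0,\ \liminf h_q>u\}$ is null.

By Lemma B.1(c), there is a correct trace $y$ with $q_y>0=q_y'$. For $0<\epsilon\le uq_y/2$, let

$$\mathcal D=\{p:\ h_q\ge u,\ |\log(h_q/h_{q'})|\le\epsilon\}.$$

On $\mathcal D$ we have $p_y\ge uq_y$. Since harmonic masses are at most one, we also have $|h_q-h_{q'}|\le\epsilon$.

If $p^n\in\mathcal D$, then with conditional probability at least $(uq_y)^B$ the batch contains only $y$. In that case $G_n=(1-2K_{yy})(e_y-p^n)$, and

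$$\langle\xi^q-\xi^{q'},G_n\rangle=(1-2K_{yy})\Big(\frac{h_qq_y}{p_y^n}-h_q+h_{q'}\Big)\ge\frac{muq_y}2.$$

By (11), for all large $n$ this gives $\mathbb E_n(X_{n+1}-X_n)^2\ge2c_0\eta_n^2$, with $c_0>0$ independent of $\epsilon$. By (12), $X_n\mathbb E_n(X_{n+1}-X_n)\ge-C\epsilon\eta_n^2$. Fix $\epsilon$ small enough that

$$\mathbb E_nX_{n+1}^2\ge X_n^2+c_0\eta_n^2\qquad\text{whenever }p^n\in\mathcal D\text{ and }n\text{ is large}.\tag{13}$$

Fix a large $n$, and put $s^2=\sum_{j\ge n}\eta_j^2$ and $\ell=\sqrt{c_0/2}$. Let $\sigma$ be the first $j\ge n$ at which $p^j\notin\mathcal D$ or $|X_j|\ge\ell s$. Every increment after time $n$ has size at most $Cs$. On $\{\sigma>n\}$, summing (13) for the stopped process gives

$$c_0s^2\,\mathbb P_n(\sigma=\infty)\le\ell^2s^2\,\mathbb P_n(\sigma=\infty)+(\ell+C)^2s^2\,\mathbb P_n(\sigma<\infty).$$

Hence $\mathbb P_n(\sigma<\infty)\ge c_1$ for some $c_1\in(0,1)$ independent of $n$. This also holds trivially on $\{\sigma=n\}$.

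Suppose that $\sigma<\infty$ and $X_\sigma\ge\ell s$. The martingale part of (12) after $\sigma$ has variance at most $Cs^2$. By (9), it stays at or above $-\ell s/2$ with conditional probability at least a constant $c_2>0$. The remainders total at most $Cs^2\le\ell s/4$ for large $n$. On this event, the sign of the drift gives $X_j\ge\ell s/4$ for all $j\ge\sigma$, by induction. The case $X_\sigma\le-\ell s$ is symmetric.

Let $E_k$ be the event that $p^j\in\mathcal D$ for all $j\ge k$ and $X_j\to0$. We have shown that $\mathbb P_n(E_k)\le1-c_1c_2$ for all large $n$. By Lévy's zero–one law, $\mathbb P_n(E_k)\to\mathbf 1_{E_k}$ almost surely. So every $E_k$ is null, which proves almost sure convergence to a vertex.

*Step 4: the identity of the winner.* Let $p^0$ be generic and take $q=q^\star$. Then $X_0>0$ for each other vertex $q'$. Put $s^2=\sum_{n\ge0}\eta_n^2$.

If $s$ is small, the remainders in (12) total at most $X_0/4$. By (9), the martingale part stays at or above $-X_0/2$ with probability at least $1-Cs^2$. On that event $X_n>0$ for all $n$. After a union bound over $q'$, we may choose $q^\star$ in Step 2 with probability at least $1-Cs^2$. If $s$ is not small, the claim holds by enlarging $C$. □

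## D REGULARIZATION AND SHARPNESS

Let $K'$ be as in Theorem 5.1, possibly equal to $K$. The logit velocity is bounded uniformly in $A\le1$, because $p_i\log p_i$ is bounded. In particular, the flow exists for all time.

Up to a multiple of $\mathbf 1$, the signal is $\nabla F+f$, where

$$f=A\log w+\beta_{\rm KL}\log p_{\rm base}-2(K'-K)p .$$

Introduce the clock $\tau(t)=\int_0^t\mu$, and put $\tau_A=1/(A\log(1/A))$, so that $T_A=\tau_A^{1+N/d}$. The product of the $w_i$ is still $\Lambda$, and

$$\frac{dw_i}{d\tau}=\langle p,\nabla F+f\rangle-\partial_iF-f_i.\tag{14}$$

**Lemma D.1 (A priori bounds).** *For small $A$, as long as $\tau\le1/A$,*

$$\max_iw_i\le C(1+\tau),\qquad \min_{i\in\mathcal I}w_i\ge c(1+\tau),\qquad \|f\|_\infty\le C/\tau_A .$$

*Proof.* Put $\rho_0=\rho(p^0)$. We have $F(p^0)\ge\rho_0/2$ and $F\le\rho$. The trained objective is nondecreasing and differs from $F$ by at most $CA$. Hence $\rho\ge\rho_0/4$ at all times, and $\langle p,\nabla F\rangle\ge m\rho_0/4$.

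Initially $\|f\|_\infty<\epsilon_0:=m\rho_0/16$. While $\|f\|_\infty\le\epsilon_0$, the right side of (14) is at most $3$ for every $i$ and at least $m\rho_0/8$ for $i\in\mathcal I$. This gives the first two bounds.

By (7), it follows that $\|\log w\|_\infty\le C\log(2+\tau)$. For $\tau\le1/A$, this gives $\|f\|_\infty\le CA\log(1/A)$, which is below $\epsilon_0$ for small $A$. By continuity, $\|f\|_\infty$ cannot reach $\epsilon_0$ in this range. □

**Proof of Theorem 5.1.** For a circuit $v$, equation (14) gives $\frac d{d\tau}\langle v,w\rangle=-\langle v,f\rangle$. By Lemma D.1, there is $c_1\in(0,1)$ such that

$$|\langle v,w\rangle|\ge\tfrac12\gamma\|v\|_1\qquad\text{whenever }\tau\le c_1\tau_A .$$

In this range Lemma A.1 applies with $\gamma'=\gamma/2$. Combining (7), (8), and Lemma D.1 gives

$$c(1+\tau)^{1-S}\le\mu\le C(1+\tau)^{-N/d}.$$

Since $\dot\tau=\mu$, integration yields

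$$(1+\tau)^{1+N/d}\le1+Ct,\qquad (1+\tau)^S\ge1+ct .$$

The first inequality shows that $\tau$ cannot reach $c_1\tau_A$ before time $cT_A$. Up to that time, the second gives $\mu\le C(1+t)^{-N/(dS)}$. Finally, $R_d\le C\mu$ by (8), and $1-\rho=\sum_{i\in\mathcal I}\mu/w_i\le C\mu$. □

**Proof of Theorem 5.2(i).** The set $\mathcal O$ consists of the distributions that give mass $1/d$ to each strategy. The circuits are multiples of $e_i-e_j$ with $i\ne j$ in one strategy, so the leaders are unique. The solution of (5) is uniform on the leaders, and Theorem 4.1(ii) gives convergence to it.

For a leader $a$, we therefore have $w_a\asymp\mu$. For another trace $j$ in its strategy, $w_j-w_a$ is a positive constant, so $w_j\asymp1$. Hence $R_d\asymp\mu$ for large $t$.

The incorrect coordinates of $w$ have a common nonnegative derivative, so they are comparable to one another. Thus $w_i\asymp\mu/(1-\rho)$ on $\mathcal I$. The identity $\prod_iw_i=\Lambda$ now gives $\mu^{N+d}\asymp(1-\rho)^N$. □

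**Proof of Theorem 5.2(ii).**

*Step 1: the leaders keep constant mass.* Let $j$ be a non-leading trace, which exists because $d<M$, and let $a$ be its leader. By (14), the difference $D=w_j-w_a$ satisfies

$$\frac{dD}{d\tau}=-A\log\frac{w_j}{w_a}.\tag{15}$$

The set $\{D=0\}$ is invariant, so $D$ stays positive and decreases. Each leader therefore remains the likeliest trace of its strategy.

Choose $\epsilon>0$ such that $\delta(p)\le3\epsilon$ forces every strategy to have mass at least $1/(2d)$. Choose $t_1$ at which the unregularized flow has $\delta\le\epsilon$. For small $A$, continuous dependence on $A$ gives $\delta(p(t_1))\le2\epsilon$. Monotonicity of $F_A$ then gives $\delta(p(t))\le3\epsilon$ for all $t\ge t_1$. On $[0,t_1]$, the logits are uniformly bounded.

Thus every leader has $p_a\ge c$ at all times. It follows that $w_a\le C\mu$ for leaders, and $w_j\le w_a+D(0)\le C$ for the other correct traces.

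*Step 2: comparison of the clocks.* For $\tau\le1/A$, Step 1 and Lemma D.1 give

$$c\mu^M(1+\tau)^N\le\Lambda\le C\mu^d(1+\tau)^N .$$

The right inequality gives $\mu\ge c(1+\tau)^{-N/d}$. Hence the clock reaches every value $\tau\le1/A$ by time $C(1+\tau)^{1+N/d}$.

The left inequality gives $w_a\le C(1+\tau)^{-N/M}$. Put $\nu=N/(4M)$. For small $A$, we obtain $w_a\le A^{2\nu}$ whenever $\tau_A\le\tau\le1/A$.

*Step 3: recovery.* Fix one pair $a,j$ and let $C_2=2+D(0)/\nu$. For small $A$ we have $C_2\tau_A\le1/A$. Suppose that $w_j>2w_a$ throughout $\tau\in[\tau_A,C_2\tau_A]$.

While $D\ge A^\nu$, we have $w_j/w_a\ge A^{-\nu}$, so (15) gives $dD/d\tau\le-\nu/\tau_A$. This phase lasts at most $D(0)\tau_A/\nu$. Afterwards $D\le A^\nu$ and $dD/d\tau\le-A\log2$. So $D$ reaches zero within a further clock time $A^{\nu-1}/\log2$, which is less than $\tau_A$ for small $A$. This contradicts $D>0$.

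Hence $p_j\ge p_a/2$ at some $\tau\in[\tau_A,C_2\tau_A]$. At that moment, $d+1$ correct traces have mass bounded below, so $R_d\ge c'$.

By Step 2, the corresponding time satisfies $t\le CT_A$. Since $\mu$ is bounded, also $t\ge c\tau_A$, which diverges as $A\to0$. For small $A$, the bound of Theorem 5.1 therefore excludes $t\le cT_A$. □
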